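# EFFICIENCY AS A LIMIT OF PROPER EFFICIENCY: MULTIPLIERS, ERROR BOUNDS, AND THE EXACT RATE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Maximizing positively weighted sums of concave criteria over a convex set yields the properly efficient points and no others. The remaining efficient points are customarily regarded as limits of proper ones. We examine when this is justified, and at what cost in trade-offs.

Geoffrion's density assertion fails, for suitable smooth criteria, on every unbounded closed convex set of dimension at least two. It holds, even for the decisions themselves, when the data are continuously differentiable and faithfully concave. Efficiency is then equivalent to the vanishing of a first-order residual that uses strictly positive weights and needs no constraint qualification.

The main results concern twice continuously differentiable concave data whose Hessians have constant null spaces, such as quadratics. Suppose there are $p\ge2$ criteria, $m$ nonlinear constraints, and finitely many linear ones. Uniformly on compact sets:

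- The residual bounds the distance to the efficient set, assumed nonempty, with exponent $2^{-m}$, whatever the value of $p$.
- Every efficient point lies within $\varepsilon$ of a properly efficient point with trade-off bound $O(\varepsilon^{-(p2^m-1)})$.

Both exponents are best possible for every $p$ and $m$.

## I. INTRODUCTION

Let $f=(f_1,\dots,f_p)$, $p\ge2$, be concave criteria to be maximized on a convex set $X\subseteq R^n$. A point $x\in X$ is *efficient* if no $x'\in X$ has $f(x')\geqq f(x)$ and $f(x')\ne f(x)$. We write $E$ for the set of efficient points. Call $x\in X$ *$M$-proper* if

$$\max_i\,[f_i(x')-f_i(x)]\le M\max_j\,[f_j(x)-f_j(x')]^+\qquad\text{for all }x'\in X .$$

A point is *properly efficient* in the sense of Geoffrion [9] if it is $M$-proper for some $M>0$. Preset values of $M$ are studied in [15].

For a strictly positive vector $\lambda$, consider

$$(P_\lambda)\qquad \text{maximize } \lambda\cdot f(x)\ \text{ subject to } x\in X,$$

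and call $\max_{i,j}\lambda_i/\lambda_j$ the *spread* of $\lambda$. The proofs of Theorems 1 and 2 of [9] establish two facts. An optimum of $(P_\lambda)$ is $M$-proper with $M$ equal to $p$ times the spread. Conversely, an $M$-proper point solves $(P_\lambda)$ for some $\lambda$ of spread at most $1+(p-1)M$.

Three questions remain about the efficient points that this method misses. Can they be approached by proper points? How large must the trade-offs become on the way? Can one tell from first derivatives how close a point is to $E$? We begin with two results that limit the possible answers.

### FAILURE OF DENSITY

Section III of [9] asserts that, for continuous concave criteria on a closed convex set, each efficient outcome is a limit of properly efficient outcomes. The appeal made there to Arrow, Barankin and Blackwell [2] requires a closed set of outcomes, a hypothesis that later density theorems such as [10] make explicit. Without it the assertion is false.

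> **Theorem 1.** Let $X$ be closed, convex, unbounded, and of dimension at least two. There are two concave $C^\infty$ criteria on $R^n$ that have efficient points in $X$ but no properly efficient point.

*Proof.* The convex function $\big(t^2+[(|s|-1)^+]^2\big)^{1/2}-t$ is nonnegative and vanishes exactly when $|s|\le1$ and $t\ge0$. Convolve it with a smooth nonnegative kernel that is positive exactly on $(-1,1)^2$, and translate in $t$. The result is a smooth convex $\varphi\ge0$ that vanishes exactly when $s=0$ and $t\ge0$. For each $s$, $\varphi(s,t)\to0$ as $t\to\infty$.

Let $u\neq 0$ be a recession direction of $X$, and take $x^0,x^1\in X$ with $x^1-x^0$ not parallel to $u$. Choose affine functions $s,t$ vanishing at $x^0$ such that $s(x^1)=1$, $s$ is constant along $u$, and $t$ increases along $u$. Put $f_1=s$ and $f_2=-\varphi(s,t)$.

A point $x$ with $f_2(x)<0$ is dominated by $x+Tu$ for large $T$. The other points, among them $x^0$, have outcome $(0,0)$ and are efficient. Relative to them, $x^1+Tu$ gains $1$ in $f_1$ at a loss in $f_2$ that tends to zero. ∎

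### THE COST OF APPROACH

> **Theorem 2.** For every $p\ge2$ and $m\ge0$ there is a problem with $p$ concave criteria of degree at most two and $m$ concave quadratic constraints, satisfying Slater's condition, with the following property. The origin is efficient, and if $(P_\lambda)$ has an optimum within $\varepsilon$ of it, then the spread of $\lambda$ is at least $2^{-m}(\sqrt p\,\varepsilon)^{-(p2^m-1)}$.

*Proof.* The variables are $w_1,\dots,w_{p-1},z_1,\dots,z_m$. Write $z_0=w_1+\dots+w_{p-1}$. The criteria and constraints are

$$f_i=\sum_{k<i}w_k-\tfrac12w_i^2\quad(i<p),\qquad f_p=z_m,\qquad z_{j-1}-z_j^2\ge0\quad(1\le j\le m).$$

At a feasible point with $f\geqq0$ the variables vanish one after another, so the origin is efficient.

At an optimum of $(P_\lambda)$, let $y_1,\dots,y_m\ge0$ be Kuhn–Tucker multipliers, and put $y_{m+1}=\lambda_p$. Stationarity gives

$$2y_jz_j=y_{j+1}\quad(1\le j\le m),\qquad \lambda_iw_i=y_1+\sum_{i<k<p}\lambda_k\quad(i<p).\tag{1}$$

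Thus all $y_j$, $z_j$ and $w_i$ are positive. Every constraint binds, so $z_j=z_m^{2^{m-j}}$ for $0\le j\le m$. Since $w_i\le z_0$,

$$\frac{\lambda_1}{\lambda_p}\ge\prod_{i<p}\frac1{w_i}\prod_{j=1}^m\frac1{2z_j}\ge2^{-m}z_m^{-(p-1)2^m-(2^m-1)}.$$

Finally, $z_m\le\sqrt p\,\varepsilon$. ∎

The next section shows that, throughout a large class of problems, this exponent is the worst that can occur.

## II. THEORY

Let $h_1,\dots,h_q$ be concave and continuously differentiable on an open convex set $\Omega\subseteq R^n$. The first $p$ of them are the criteria, and

$$X=\{x\in\Omega: h_j(x)\ge0\text{ for all }j>p\}.$$

Let $J$ index the constraints that are not affine, and put $m=|J|$.

Let $V_i$ be the span of all differences $\nabla h_i(x)-\nabla h_i(x')$. This is the subspace in which $h_i$ curves. It is $\{0\}$ for an affine function, and the range of the Hessian for a quadratic.

**Definition.** For $\delta>0$, a *$\delta$-multiplier* at $x\in X$ is a vector $\mu\geqq0$ in $R^q$ such that $\mu_1,\dots,\mu_p>0$, $\mu_j=0$ whenever $j>p$ and $h_j(x)>\delta$, and

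$$\sum_{i=1}^q\mu_i\,(\nabla h_i(x)+v_i)=0\qquad\text{for some }v_i\in V_i\text{ with }|v_i|\le\delta.\tag{2}$$

The *residual* $\rho(x)$ is the infimum of the $\delta$ for which a $\delta$-multiplier exists, or $+\infty$ if there is none.

Each gradient may be altered slightly, but only within the subspace in which its own function curves. This restriction separates efficiency from weak efficiency. For $f=(x_1,x_2)$ on $\{x_1\le0,\ x_2\le1\}$, the inefficient origin would satisfy (2) for every $\delta$ if the $v_i$ could point in any direction.

We shall relate three statements about a point $x\in X$.

**Statement 1.** $x$ is efficient.

**Statement 2.** $x$ is a limit of properly efficient points.

**Statement 3.** $\rho(x)=0$.

Two assumptions will be used.

> **Assumption F:** Each $h_i$ is strictly concave on every segment whose direction is not orthogonal to $V_i$.
>
> **Assumption R:** Each $h_i$ is twice continuously differentiable, and the null space of its Hessian is the same at all points of $\Omega$.

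Assumption F is a form of Rockafellar's faithful concavity [13]. It holds for real analytic concave functions on $R^n$. Indeed, if such a function is affine on a segment with direction $d$, it is affine on the whole line. The gradient inequality then forces $\nabla h(x)\cdot d$ to equal the slope on that line, at every $x$.

Under R, the Hessian of $h_i$ has range $V_i$ and is negative definite there, so R implies F. Assumption R covers all concave quadratics, as well as the negatives of logistic losses, sums of exponentials, and log-sum-exp functions of affine forms. It is essentially the structure used by Luo and Tseng [12] for scalar problems.

> **Main Theorem.**
>
> (a) Under F, Statements 1, 2 and 3 are equivalent.
>
> (b) Suppose R holds, $E\neq\emptyset$, and $K\subset\Omega$ is compact. There is a constant $C$ such that
> $$C^{-1}\rho(x)\le\operatorname{dist}(x,E)\le C\rho(x)^{1/2^m}\qquad\text{for all }x\in K\cap X.$$
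>
> (c) Suppose R holds and $K\subset\Omega$ is compact. There is a constant $C$ such that, for every $x^0\in E\cap K$ and $0<\varepsilon\le1$, some $\lambda$ of spread at most
> $$C\,\varepsilon^{-(p2^m-1)}$$
> gives $(P_\lambda)$ an optimum within $\varepsilon$ of $x^0$.
>
> (d) For every $p\ge2$ and $m\ge0$, the exponents $1/2^m$ and $p2^m-1$ are best possible, even for quadratic data satisfying Slater's condition.

The constants depend on the problem and on $K$. Parts (a)–(c) assume no constraint qualification, no boundedness of $X$, and no uniqueness of optima. The proof occupies Appendix A.

The first corollary below restates (c) in terms of trade-offs. The second records the linearly constrained case, which includes mean–variance problems.

> **Corollary 1.** Under R, for compact $K\subset\Omega$ and all sufficiently large $M$, every point of $E\cap K$ lies within $CM^{-1/(p2^m-1)}$ of an $M$-proper point.

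> **Corollary 2.** Suppose R holds, all constraints are affine, and $E\ne\emptyset$. On each compact subset of $X$, the residual $\rho$ and the distance to $E$ agree up to constant factors. The rate in Corollary 1 is $M^{-1/(p-1)}$.

The residual is easy to estimate. Take $\mu_i$ and $\mu_iv_i$ as the unknowns in (2), and scale so that $\mu_1,\dots,\mu_p\ge1$. Replacing the Euclidean norm by the maximum norm changes $\rho$ by a factor of at most $\sqrt n$. Given the subspaces $V_i$, the test for each $\delta$ is then a linear program. This observation leads, in Appendix B, to the following result.

> **Corollary 3.** Let $\Omega=R^n$, and let the $h_i$ be concave polynomials of degree at most two, with rational coefficients of total encoding length $L$. Let $x^0$ be efficient, with $|x^0|\le B$ and $B\ge2$, and let $0<\varepsilon\le\frac12$. Then $(P_\lambda)$ has an optimum within $\varepsilon$ of $x^0$ for some positive integers $\lambda_i$ of at most $2^m\operatorname{poly}(L)\log(B/\varepsilon)$ binary digits.

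With linear constraints, therefore, weights of polynomial length suffice to approach every efficient point in the ball. Theorem 2 shows that exponential dependence on $m$ is unavoidable.

## III. DISCUSSION

Criteria and constraints enter the Kuhn–Tucker conditions almost symmetrically, and it is common to convert one into the other. The exponent $p2^m-1$ shows that the symmetry does not extend to trade-offs. It is linear in the number of criteria and exponential in the number of nonlinear constraints.

Some assumption like R is needed for an exponent that depends only on $p$ and $m$. The criteria $(-x^{2k},x)$ on the line satisfy F, yet approaching the origin requires a spread of order $\varepsilon^{-(2k-1)}$.

### COMPARISON WITH EARLIER WORK

A standard way to approach an efficient point $x^0$ is the augmented Tchebycheff method (cf. [16]), which maximizes

$$\min_i\,[f_i(x)-f_i(x^0)]+M^{-1}\sum_if_i(x).$$

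It does not achieve the rate in (c). Apply it at the origin in Theorem 2 with $m=0$. A solution solves $(P_\lambda)$ with $\lambda_i=\pi_i+1/M$, where $\pi$ is a probability vector supported on the smallest $f_i$. If the solution is within $\varepsilon<1$ of the origin, (1) gives $\lambda_i>\lambda_p$, hence $\pi_i>0$, for all $i<p$. Thus $f_1=\dots=f_{p-1}<0$, which forces $w_{i-1}\le w_i^2$. Consequently

$$M+1\ge\lambda_1/\lambda_p\ge\varepsilon^{-(2^{p-1}-1)}.$$

For ten criteria this exponent is 511, against 9 in the Main Theorem.

The density theorems [2, 10] concern outcomes and give no rate. For linear problems every efficient point is proper [11]. Durier [6] gives a convex problem whose efficient decisions are not all limits of proper ones. Che, Kim, Kojima and Ryan [5] characterize efficient outcomes by finite sequences of weighted sums.

Part (a) is the portion of the theorem nearest to known results. Ben-Israel, Ben-Tal and Charnes [3] characterize efficiency without a constraint qualification by using directions of constancy. Our passage from outcomes to decisions uses the translation property of the locally nonconical sets of [1]. The principal contributions here are (b)–(d).

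The merit functions of Tanabe, Fukuda and Yamashita [18] and the proximity measures of Eichfelder and Warnow [7] detect weak efficiency or stationarity. Under F, the residual $\rho$ vanishes exactly on the efficient set. Its error bound under R requires no criterion to be strictly concave.

Our proofs fix one subspace at a time, an idea taken from facial reduction [4]. The loss of a square root at each quadratic inequality is familiar from Wang and Pang [20]. The new point is that the criteria need not incur this loss. The reason is an estimate independent of the weights, related to the bounds of Stewart [17] and Todd [19] for weighted least squares. Corollary 3 may be compared with the weight reduction of Frank and Tardos [8] for linear objectives.

### CONCLUSION

Concavity alone does not ensure that efficient points can be approached by proper ones. Faithful concavity of differentiable data does, and it gives efficiency itself a first-order characterization with positive weights. When the Hessians have constant null spaces, the same condition estimates the distance to the efficient set, and the worst-case growth of trade-offs near an improper point is determined exactly.

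## Appendix A

## PROOF OF THE MAIN THEOREM

### A. Preliminaries

Let $P_i$ be the orthogonal projection onto $V_i$. The vector $b_i=\nabla h_i(x)-P_i\nabla h_i(x)$ does not depend on $x$. Define the seminorm

$$\|d\|_i=|P_id|+|b_i\cdot d|.$$

If $\|e\|_i=0$, then $h_i$ is constant in the direction $e$ throughout $\Omega$.

Given a compact $K\subset\Omega$, choose $0<r\le1$ so that the closed $r$-neighborhood $U$ of the convex hull of $K$ lies in $\Omega$. Let $\beta\ge1$ bound all the $|\nabla h_i|$ on $U$. Then

$$\|d\|_i\le(1+\beta)|P_id|+|\nabla h_i(x)\cdot d|\qquad(x\in U).\tag{3}$$

Under R we may also arrange, for some $0<\alpha\le1$, that

$$\alpha|P_id|^2\le-d\cdot\nabla^2h_i(x)d\le\beta|P_id|^2\qquad(x\in U).\tag{4}$$

Take any subfamily of the $2q$ seminorms $|P_i\cdot|$ and $\|\cdot\|_i$, and let $e$ be the orthogonal projection of $d$ onto their common null space. Norms on a finite-dimensional space are equivalent, and there are finitely many subfamilies. Hence there is one $H\ge1$ such that

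$$|d-e|\le Hs\quad\text{whenever each seminorm of the subfamily is at most $s$ at $d$.}\tag{5}$$

Below, $C$ and $c$ denote positive constants that depend only on the problem and $K$. Their values may change from line to line.

We need separate tolerances for the nonlinear constraints. Given numbers $\delta$ and $\delta_j$ $(j\in J)$ in $(0,1]$, put $\delta_i=\delta$ for criteria and $\delta_i=1$ for affine constraints. A *multiplier with these tolerances* is defined like a $\delta$-multiplier, but with $|v_i|\le\delta_i$ in (2).

### B. Multipliers at an efficient point

> **Lemma 1.** There is $c_0>0$ with the following property. For every $x^0\in E\cap K$ and all tolerances, there is a multiplier $\mu$ at $x^0$ that vanishes on the inactive constraints and satisfies
> $$\sum_i\mu_i=1,\qquad \mu_k\ge c_0\eta\quad(k\le p),\qquad\text{where }\eta=\delta^{p-1}\prod_{j\in J}\delta_j .$$

*Proof.* Let $I$ index the criteria and the active constraints. All gradients are taken at $x^0$. Put

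$$D_i=\{\nabla h_i+v:v\in V_i,\ |v|\le\delta_i\},\qquad t_i(d)=\min_{w\in D_i}w\cdot d=\nabla h_i\cdot d-\delta_i|P_id|.$$

Fix a criterion $k$. We claim that, with $T=C/\eta$,

$$t_i(d)\ge-1\text{ for all }i\in I\quad\Longrightarrow\quad t_k(d)\le T.\tag{6}$$

We build a set $S\subseteq I\setminus\{k\}$ and a number $s\ge1$ such that $\|d\|_i\le s$ for $i\in S$. Begin with $S=\emptyset$ and $s=1$. At each step let $e$ be the projection of $d$ onto the common null space of these seminorms.

If $\nabla h_k\cdot e\le0$, then $t_k(d)\le\beta Hs$ by (5), and we stop.

Otherwise some $i\in I\setminus S$, necessarily different from $k$, has $\nabla h_i\cdot e\le0$. If there were none, a short step from $x^0$ along $e$ would leave the functions in $S$ unchanged and increase all the others in $I$. That would contradict efficiency.

For this $i$ we have $\nabla h_i\cdot d\le\beta Hs$. Since $t_i(d)\ge-1$, both $\delta_i|P_id|$ and $|\nabla h_i\cdot d|$ are at most $\beta Hs+1$. By (3), $\|d\|_i\le Cs/\delta_i$. Add $i$ to $S$ and replace $s$ by $Cs/\delta_i$.

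No index is added twice, and at most $p-1$ criteria are added. The process therefore stops with $s\le C/\eta$, which proves (6).

Let $D$ be the convex hull of $0$ and the sets $D_i$, $i\in I$. By homogeneity, (6) gives

$$t_k(d)\le T\max_{w\in D}(-w\cdot d)\qquad\text{for all }d.$$

Thus no linear function is strictly positive on the compact convex set $D_k+TD$, and so this set contains $0$. This yields a nonnegative vector $\mu^k$ supported on $I$ with

$$0\in\sum_i\mu^k_iD_i,\qquad\mu^k_k\ge1,\qquad\sum_i\mu_i^k\le1+T.$$

The nonnegative vectors $\mu$ satisfying $0\in\sum_i\mu_iD_i$ form a convex cone. Add the $\mu^k$ over $k\le p$ and normalize. ∎

### C. An estimate independent of the weights

For $x^0\in K\cap X$, let $X_r=\{x\in X:|x-x^0|\le r\}$, a compact convex set. For $\mu\geqq0$ and $\gamma>0$, let $x_\gamma(\mu)$ be the unique maximizer on $X_r$ of

$$\sum_{k\le p}\mu_kf_k(x)-\gamma|x-x^0|^2.\tag{7}$$

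It depends continuously on $\mu$.

> **Lemma 2.** Assume R. Let $\mu$ be a multiplier at $x^0\in K\cap X$ with tolerances $\delta,\delta_j$, and put $d=x_\gamma(\mu)-x^0$. Suppose that
> $$\delta_j\le\max\{\delta,\tfrac\alpha4|P_jd|\}\qquad(j\in J).\tag{8}$$
> Let $\tau_1\le\dots\le\tau_m$ be the numbers $\max\{\delta,|P_jd|\}$, $j\in J$, in increasing order, and put $\tau_0=\delta$. Then
> $$|d|\le C\tau_m,\qquad \tau_\nu^2\le C\tau_{\nu-1}\quad(1\le\nu\le m).\tag{9}$$
> The constant is independent of $x^0$, $\mu$, $\gamma$ and the tolerances.

*Proof.* Write $x=x_\gamma(\mu)$. We again build a set $S$ and a number $s\ge\delta$, starting from $S=\emptyset$ and $s=\delta$. This time we require $|P_id|\le s$ for criteria in $S$, and $\|d\|_i\le s$ for constraints in $S$. Let $e$ be the projection of $d$ onto the common null space of these seminorms.

If $e=0$, then $|d|\le Hs$, and we stop. If $e\ne0$, we claim that some $i\notin S$ is of one of three kinds:

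1. a criterion with $(\nabla h_i(x)-\nabla h_i(x^0)-v_i)\cdot e>0$;
2. a constraint with $\mu_i>0$ and $(\nabla h_i(x^0)+v_i)\cdot e<0$;
3. a constraint with $h_i(x)=0$ and $\nabla h_i(x)\cdot e\ge0$.

Suppose there is no such index. For indices in $S$ the corresponding inner products vanish. Hence (2) gives

$$\sum_{k\le p}\mu_k\nabla h_k(x)\cdot e\le\sum_{k\le p}\mu_k(\nabla h_k(x^0)+v_k)\cdot e=-\sum_{j>p}\mu_j(\nabla h_j(x^0)+v_j)\cdot e\le0 .$$

Since $d\cdot e=|e|^2>0$, the function (7) strictly increases along $x-te$ for small $t>0$. These points are closer to $x^0$ than $x$ is. They are also feasible, because the constraints in $S$ do not change and the other active constraints increase. This contradicts the optimality of $x$ and proves the claim.

Take such an $i$, and put $a=|P_id|\le1$.

*Kind 1.* By (4), the vector $w=\nabla h_i(x)-\nabla h_i(x^0)-v_i$ satisfies $w\cdot d\le-\alpha a^2+\delta a$ and $|w|\le\beta a+\delta$. From $w\cdot e>0$ and (5),

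$$\alpha a^2\le\delta a+(\beta a+\delta)Hs.$$

As $\delta\le s$, this gives $a\le Cs$.

*Kind 2.* Here $h_i(x^0)\le\delta$ and $h_i(x)\ge0$. Also $|v_i\cdot d|\le\delta+\frac\alpha4a^2$, by (8) if $i\in J$ and trivially otherwise. Using (4) on the left and (5) on the right,

$$\tfrac\alpha2a^2-\delta\le\nabla h_i(x^0)\cdot d\le(\beta+1)Hs+\delta+\tfrac\alpha4a^2 .$$

Hence $a^2\le Cs$ and $|\nabla h_i(x^0)\cdot d|\le Cs$.

*Kind 3.* Here $h_i(x)=0\le h_i(x^0)$, so (5) and (4) give

$$-\beta Hs\le\nabla h_i(x)\cdot d\le-\tfrac\alpha2a^2 .$$

Hence $a^2\le Cs$ and $|\nabla h_i(x)\cdot d|\le Cs$.

In the last two cases, (3) yields $\|d\|_i\le C\max\{s,a\}$. We can therefore add $i$ to $S$ and update $s$ as follows. For a criterion or an affine constraint, replace $s$ by $Cs$. For $i\in J$, replace $s$ by $C\max\{s,a\}$, noting that $a^2\le Cs$ held before the replacement.

The process stops within $q$ steps, with $s\le C\tau_m$. This proves the first inequality in (9).

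For the second, rank the constraints in $J$ according to the order of the $\tau$'s, and fix $\nu$. Until a constraint of rank at least $\nu$ is added, we have $s\le C\tau_{\nu-1}$. If one is ever added, then at the first such step $\tau_\nu^2\le\max\{\delta^2,a^2\}\le C\tau_{\nu-1}$. If none is, then $|d|\le C\tau_{\nu-1}$ at termination, and $\tau_\nu^2\le\tau_\nu\le\max\{\delta,|d|\}\le C\tau_{\nu-1}$. ∎

Iterating (9) gives

$$\tau_\nu\ge c\,|d|^{2^{m-\nu}}\qquad(0\le\nu\le m).\tag{10}$$

We shall also use the following consequence of concavity. If $x$ maximizes $\lambda\cdot f$ on $X_r$ and $|x-x^0|<r$, then $x$ solves $(P_\lambda)$.

### D. Proof of (a)

*Statement 1 implies Statement 3.* Apply Lemma 1 with $\delta_j=\delta$ for all $j\in J$.

*Statement 3 implies Statement 1.* Suppose $x'$ dominates $x$, and put $d=x'-x$. For small $\delta$, a $\delta$-multiplier is supported on the criteria and the active constraints. Each of these has $h_i(x')\ge h_i(x)$.

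If $P_id=0$, then $(\nabla h_i(x)+v_i)\cdot d=h_i(x')-h_i(x)$. If $P_id\ne0$, Assumption F gives $\nabla h_i(x)\cdot d>0$, so $(\nabla h_i(x)+v_i)\cdot d>0$ for small $\delta$. Thus all terms of (2) have nonnegative inner product with $d$, and a strictly improved criterion contributes a positive one. So there is no $\delta$-multiplier for small $\delta$, and $\rho(x)>0$.

*Statement 2 implies Statement 3.* Differences of gradients of $h_i$ lie in $V_i$. It follows from the definition that, for $x,x'\in X$,

$$\rho(x)\le\rho(x')+\max_i\max\{|\nabla h_i(x)-\nabla h_i(x')|,\ |h_i(x)-h_i(x')|\}.\tag{11}$$

Since $\rho$ vanishes on $E$, it vanishes at every feasible limit of efficient points.

*Statement 1 implies Statement 2.* The theorem of [2] says that an efficient point of a compact convex set $Y\subset R^p$ is a limit of points that maximize strictly positive linear functions on $Y$.

Let $x^0\in E$, take $K=\{x^0\}$, and let $Y$ be the convex hull of $f[X_r]$. By concavity, each point of $Y$ lies weakly below a point of $f[X_r]$. Hence $f(x^0)$ is efficient in $Y$, and the approximating points $y^\nu\to f(x^0)$ belong to $f[X_r]$.

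Among the points of $X_r$ with outcome $y^\nu$, choose $x^\nu$ nearest to $x^0$. Along a subsequence, $x^\nu\to\bar x$ with $f(\bar x)=f(x^0)$. Suppose that $d=x^0-\bar x\neq0$.

Concavity and efficiency make $f$ constant on the segment from $\bar x$ to $x^0$. By F, $\|d\|_k=0$ for every criterion $k$. Each constraint is either positive at the midpoint or zero on the whole segment, and in the latter case $\|d\|_j=0$. For large $\nu$, the point $x^\nu+d/2$ is therefore feasible, has outcome $y^\nu$, and is nearer to $x^0$. This contradicts the choice of $x^\nu$.

Thus $x^\nu\to x^0$. Once $|x^\nu-x^0|<r$, the point $x^\nu$ solves some $(P_\lambda)$ and is properly efficient.

### E. Proof of (b)

Enlarge $K$ so that it contains an efficient point. By (11) and (4), $\rho(x)\le\beta|x-x'|$ for all $x'\in E\cap U$. This gives the left inequality when $\operatorname{dist}(x,E)<r$. Otherwise it follows from $\rho(x)\le\beta\operatorname{diam}K$.

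For the right inequality, let $x^0\in K\cap X$ and $\rho(x^0)<\delta\le1$. Take a $\delta$-multiplier $\mu$, and put $\lambda=(\mu_1,\dots,\mu_p)$. Condition (8) holds with $\delta_j=\delta$, so (10) gives

$$|x_\gamma(\mu)-x^0|\le C\delta^{1/2^m}.$$

A cluster point as $\gamma\to0$ satisfies the same bound and maximizes $\lambda\cdot f$ on $X_r$. If $C\delta^{1/2^m}<r$, it solves $(P_\lambda)$ and is efficient. Letting $\delta$ decrease to $\rho(x^0)$ proves the inequality whenever $\rho(x^0)$ is below a fixed threshold. For larger residuals it holds after increasing $C$, since the distance to $E$ is bounded on $K$.

### F. Proof of (c)

Equal tolerances in Lemmas 1 and 2 would give only the exponent $(p-1+m)2^m$. To obtain the exact one, we let the tolerances depend on the optimum that they produce.

Fix $x^0\in E\cap K$, $0<\eta\le1$ and $\gamma>0$. For $x\in X_r$, define $\delta(x)\in(0,1]$ and $\delta_j(x)$ by

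$$\delta_j(x)=\max\{\delta(x),\tfrac\alpha4|P_j(x-x^0)|\},\qquad \delta(x)^{p-1}\prod_{j\in J}\delta_j(x)=\eta .$$

As a function of $\delta\in[0,1]$, the last product increases strictly and continuously from $0$ to $1$. The tolerances are therefore well defined and continuous in $x$.

Let $\Gamma(x)$ be the set of $\mu$ in the unit simplex of $R^q$ that satisfy the conclusion of Lemma 1 at $x^0$ with these tolerances. It is nonempty and convex. The correspondence $\Gamma$ has closed graph, because the $v_i$ are bounded and the lower bound $c_0\eta$ is fixed. By Kakutani's fixed point theorem, there is a $\mu$ with

$$\mu\in\Gamma(x_\gamma(\mu)).$$

For this $\mu$, condition (8) holds with $d=x_\gamma(\mu)-x^0$. Moreover, $\delta_j\ge\frac\alpha4\max\{\delta,|P_jd|\}$. By (10),

$$\eta\ge c\,\tau_0^{p-1}\tau_1\cdots\tau_m\ge c_1|d|^{(p-1)2^m+2^m-1}=c_1|d|^{p2^m-1},$$

where $0<c_1\le1$ is independent of $x^0$, $\eta$ and $\gamma$.

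Now choose $\eta=c_1(r\varepsilon/2)^{p2^m-1}$, so that $|d|\le r\varepsilon/2$. Let $\gamma\to0$ along a sequence for which both $\mu$ and $x_\gamma(\mu)$ converge. The limiting weights $\lambda_k=\mu_k$ lie in $[c_0\eta,1]$. The limiting point maximizes $\lambda\cdot f$ on $X_r$ and is within $r\varepsilon/2$ of $x^0$, so it solves $(P_\lambda)$. The spread is at most $1/(c_0\eta)=C\varepsilon^{-(p2^m-1)}$.

### G. Proof of (d)

Theorem 2 settles the exponent in (c). By the relation between $M$ and the spread recalled in Sec. I, it also settles the exponent in Corollary 1.

For (b), take variables $z_0,\dots,z_m$ and constraints $z_{j-1}\ge z_j^2$, and let every criterion be $-z_0^2$. Then $E=\{0\}$. For small $t>0$, the feasible point with $z_j=t^{1/2^j}$ has residual at most $2t$, while its distance from $E$ is at least $t^{1/2^m}$. ∎

## Appendix B

## RATIONAL QUADRATIC DATA

We prove Corollary 3. Let $K$ be the ball of radius $B$, and take $r=1$.

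The $P_i$ and $b_i$ are rational, with encoding length polynomial in $L$. The nonzero singular values of a rational matrix of polynomial encoding length lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. Hence $1/\alpha$, $\beta$ and $H$ can be taken to be at most $B^{\operatorname{poly}(L)}$.

Each of the at most $q$ steps in Lemma 2 contributes a factor polynomial in these three numbers. The constant in (9) is therefore some $C_1$ with $1\le C_1\le B^{\operatorname{poly}(L)}$. With equal tolerances, (9) gives $|d|\le C_1^2\delta^{1/2^m}$.

Put $\delta=(\varepsilon/C_1^2)^{2^m}$. By the argument of part E, the first $p$ components of *any* $\delta$-multiplier at $x^0$ give $(P_\lambda)$ an optimum within $\varepsilon$ of $x^0$. It remains to find a short rational one.

Let $\sigma$ be the largest power of two not exceeding $\delta/(3n)$. Round $x^0$ to a dyadic point $\tilde x$ with $|\tilde x-x^0|\le\sigma/\beta$. Let $I$ index the criteria and the constraints active at $x^0$. Consider the following linear system in the unknowns $\mu_i$ and $w_i$, $i\in I$:

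$$\sum_{i\in I}\big(\mu_i\nabla h_i(\tilde x)+w_i\big)=0,\qquad w_i\in V_i,\qquad|w_i|_\infty\le2\sigma\mu_i,\qquad\mu_k\ge1\quad(k\le p).$$

Lemma 1, with tolerance $\sigma$, shows that the system is solvable. Conversely, every solution, extended by zeros, is a $\delta$-multiplier at $x^0$, since $(2\sqrt n+1)\sigma\le\delta$.

The system has polynomially many unknowns, and each row has encoding length at most $2^m\operatorname{poly}(L)\log(B/\varepsilon)$. A solvable rational linear system has a solution whose length is at most the greatest row length times a polynomial in the number of unknowns [14, Ch. 10]. Clearing denominators in such a solution gives the required integers. ∎
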